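\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{Exact characterization of tolerable multi-channel denial-of-service for sampled linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines which Denial-of-Service (DoS) budgets a linear time-invariant plant can tolerate when its sensors and actuators communicate with the controller over several channels. Transmissions are periodic, actuators have no buffer, and acknowledgments may be absent. The attack has a bounded average frequency and obeys any finite family of duration bounds, which may couple the channels. A budget is tolerable if deterministic feedback achieves exponential Input-to-State Stability (ISS), with a sampling period and a decay rate that do not depend on the additive offsets in these bounds. The controller itself may depend on the offsets. First, Full-Scale DoS (FSDoS) is defined for each actuator: it occurs when the actuator is jammed, or when neither an acknowledgment nor a working sensor reveals its action. Then, necessary and sufficient conditions are proved for actuators that hold their input after a loss and for actuators that reset it to zero. The two conditions differ, and joint controllability of the surviving actuators implies neither. Finally, the conditions are reduced to two rank tests when each channel has its own budget.
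\end{abstract}

\end{frontmatter}

\section{Introduction}

In a Cyber-Physical System (CPS), measurements and commands travel over a network, and an attacker who jams that network opens the feedback loop. Such DoS attacks require little knowledge of the plant and have become a standard model in secure control \cite{amin}. A large plant has many sensor and actuator channels, so the attacker chooses where to jam as well as when. The basic design question is how much jamming the plant can withstand.

De Persis and Tesi \cite{depersis} described DoS by bounds on its average frequency and duration, and gave sufficient conditions for ISS. For a single measurement channel, Feng and Tesi \cite{feng1} obtained the best possible bound with a predictor placed at the actuator. They treated remote controllers by means of buffers in \cite{feng2}. Liu et al.\ \cite{liu} used deadbeat control when the input and output channels are jammed simultaneously. Lu and Yang \cite{lu} introduced several sensor channels, each with its own duration bound. Jungers, Kundu and Heemels \cite{jungers} gave exact tests for observability and controllability under losses on one channel. Their input may depend on the whole loss sequence, so those tests do not decide whether a causal controller exists.

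Basu and Kar \cite{basu} considered several sensors together with attacks on both sides of the controller. They distinguish Multi-Channel DoS (MCDoS), which leaves the loop closed through some sensor, from FSDoS, which blocks the actuator or all the sensors. They prove ISS when every sensor admits its own stable observer, MCDoS changes slowly enough, and FSDoS stays below a level computed from Lyapunov functions. The conditions of \cite{lu,basu} are sufficient conditions for particular controllers. When they fail, one cannot tell whether the controller is inadequate or the task is impossible.

The contribution of this article is a necessary and sufficient condition, over all causal deterministic controllers with periodic transmissions. It covers every linear plant, any number of sensors and bufferless actuators, any set of acknowledged channels, and any finite family of duration bounds. As in \cite{depersis,basu}, the sampling period and the decay rate must not depend on the additive offsets in the DoS bounds. Unlike there, the controller is allowed to know these offsets. Besides a detectability condition, the answer is as follows.
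\begin{enumerate}[label=(\roman*)]
\item If actuators hold their last input, the plant must be stabilizable from those actuators that cannot be kept under FSDoS all the time, where FSDoS is defined separately for each actuator.
\item If actuators apply zero after a loss, they can substitute for one another, and the exact condition is the existence of a chain of invariant subspaces. In a third-order example the critical duration ratio is $1/3$, although the surviving actuators are jointly controllable at every ratio below $1$.
\item If each channel has its own duration ratio $\rho$ and there are no acknowledgments, both conditions reduce to stabilizability from the actuators $j$ with
\[
\rho_j+\min\{\rho_i:\ C_i(sI-A)^{-1}B_j\not\equiv0\}<1 .
\]
\end{enumerate}

Several ingredients have precedents. The role of acknowledgments under random losses is analyzed in \cite{schenato1}, and the choice between holding and zeroing in \cite{schenato2}. Epstein, Shi and Murray \cite{epstein} shape the input so that the fate of a packet can be read from the output, and signalling through the plant is classical in decentralized control \cite{kobayashi}. The subspace recursion below is in the tradition of \cite{wonham}; a related recursion for fixed-time stabilization under arbitrary switching appears in \cite{picchiotti}. The attacker's scheduling rule is inspired by Blackwell's approachability theorem \cite{blackwell}.

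Notation: $\|\cdot\|$ is the Euclidean norm, and $\|g_t\|_\infty\coloneqq\sup_{0\le s\le t}\|g(s)\|$. For a subspace $U$, the distance from $x$ to $U$ is $|x|_U$, and the smallest $A$-invariant subspace containing $U$ is $\langle A\mid U\rangle$. The invariant subspace of $A$ belonging to the eigenvalues with negative real part is $\mathcal X_-$, and $\Pi$ is the spectral projection with kernel $\mathcal X_-$. The matrices $C_I$ and $B_J$ collect the $C_i$, $i\in I$, and the $B_j$, $j\in J$. They are zero if the index set is empty.

\section{Preliminaries}

\subsection{System description}

Let $\mathcal I$ and $\mathcal J$ be disjoint sets of $n_s$ sensor channels and $n_a$ actuator channels. The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+\sum_{j\in\mathcal J}B_ju_j+w,\qquad y_i=C_ix+v_i,\quad i\in\mathcal I,
\end{equation}
with $x\in\mathbb R^n$. Each $u_j$ and $y_i$ may be a vector. The disturbance $d\coloneqq(w,(v_i)_i)$ is measurable and locally bounded.

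The set $\sigma(t)\subset\mathcal I\cup\mathcal J$ of channels that work at time $t$ is called the \emph{mode}. Transmissions take place at $t_k=k\Delta$, and $[t_k,t_{k+1})$ is \emph{slot} $k$. At $t_k$ the controller receives the labelled samples $y_i(t_k)$ of the sensors in $\sigma(t_k)$. It then sends a command $a_{j,k}$ to every actuator. During slot $k$, actuator $j$ applies
\begin{equation}\label{eq:act}
u_{j,k}=\begin{cases}a_{j,k},&j\in\sigma(t_k),\\ \theta u_{j,k-1},&\text{otherwise,}\end{cases}\qquad u_{j,-1}=0 .
\end{equation}
Here $\theta=1$ describes \emph{hold actuators}, as in \cite{depersis,basu}, and $\theta=0$ describes \emph{zero actuators}.

A given, possibly empty, set of actuators is \emph{acknowledged}. For these, the controller learns during slot $k$ whether $a_{j,k}$ arrived. A \emph{controller} is any deterministic map from the information received so far to the commands. We write
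\[
x_k=x(t_k),\qquad \Phi=e^{A\Delta},\qquad \Gamma=\int_0^\Delta e^{At}\,dt .
\]

\subsection{Multi-Channel DoS and Full-Scale DoS}

\begin{definition}
Sensor $i$ \emph{sees} actuator $j$ if $C_ie^{At}B_j\not\equiv0$. A mode \emph{reveals} $j$ if $j$ is acknowledged or the mode contains a sensor that sees $j$. Let
\[
F_j\coloneqq\{\sigma:\ j\in\sigma\text{ and }\sigma\text{ reveals }j\}.
\]
Actuator $j$ is \emph{under FSDoS} at time $t$ if $\sigma(t)\notin F_j$.
\end{definition}

Any other jamming is MCDoS from the viewpoint of actuator $j$. For one unacknowledged actuator that is seen by every sensor, this is the distinction made in \cite{basu}.

\subsection{Assumptions: time constrained DoS}

The DoS signal $\sigma(\cdot)$ is piecewise constant. As in \cite{depersis,basu}, a channel may also be jammed at a single instant, which we call a \emph{pulse}. Let $l(\tau,t)$ be the number of discontinuity points of $\sigma(\cdot)$ in $[\tau,t)$.

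\begin{assumption}[Frequency]\label{as:f}
For a given $\tau_D>0$ and all $t\ge\tau\ge0$,
\[
l(\tau,t)\le\varkappa+\frac{t-\tau}{\tau_D}.
\]
\end{assumption}

\begin{assumption}[Duration]\label{as:d}
A \emph{budget} is given. It consists of finitely many numbers $\rho_r\ge0$ and nonnegative functions $b_r$ of the mode, with $b_r(\mathcal I\cup\mathcal J)=0$. For all $r$ and $t\ge\tau\ge0$,
\[
\int_\tau^t b_r(\sigma(s))\,ds\le\zeta+\rho_r(t-\tau).
\]
\end{assumption}

We call $\varkappa,\zeta\ge0$ the \emph{offsets}, and a signal satisfying both assumptions \emph{admissible}. If $b_r$ indicates that one channel is jammed, we obtain bounds of the type used in \cite{lu}. If it indicates FSDoS, we obtain the duration bound of \cite{basu}. A weighted count of jammed channels models an attacker with limited average power.

\subsection{Control objectives}

\begin{definition}\label{def:res}
The plant is \emph{resilient} to the budget if there are $\Delta>0$ and $\lambda>0$ with the following property. For all offsets, there are a controller and constants $\gamma_1,\gamma_2$ such that
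\begin{equation}\label{eq:iss}
\|x(t)\|+\|u(t)\|\le\gamma_1e^{-\lambda t}\|x(0)\|+\gamma_2\|d_t\|_\infty
\end{equation}
for all $t\ge0$, all $x(0)$, all $d$ and all admissible DoS signals.
\end{definition}

The input appears in \eqref{eq:iss} because a held value is part of the closed-loop state. The objective is to decide resilience from the plant and the budget.

\section{Switching mode analysis}

\subsection{Unavoidable sets of modes}

The fractions of time that the attacker can afford in the long run form the nonempty polytope
\[
\mathcal P\coloneqq\Bigl\{\text{probability vectors $\pi$ on the modes}:\ \sum_\sigma\pi(\sigma)b_r(\sigma)\le\rho_r\ \ \forall r\Bigr\}.
\]
For a set $E$ of modes, let $\mu(E)\coloneqq\min_{\pi\in\mathcal P}\pi(E)$, which is the value of a linear program. We call $E$ \emph{unavoidable} if $\mu(E)>0$. Let $\mu$ be the least value of $\mu(E)$ over the unavoidable sets. A \emph{run} is a sequence of consecutive slots whose sampling instants have the same mode.

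\begin{lemma}\label{lm:run}
Let $\nu\in\mathbb N$ satisfy $\nu\Delta<\mu\tau_D$, and fix the offsets. There is $N$ such that, for every admissible signal and every unavoidable $E$, any $N$ consecutive slots contain a run of length $\nu$ with mode in $E$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Teams of actuators}

A \emph{team} is a pair $(E,G)$, where $E$ is unavoidable and $G$ is a set of actuators, each of which is revealed by every mode in $E$. For $A$-invariant subspaces $W\subset U$, put
\begin{equation}\label{eq:R}
R_\sigma(G,W,U)\coloneqq W+\Bigl\langle A\Bigm|\sum_{j\in\sigma\cap G}(\im B_j\cap U)\Bigr\rangle .
\end{equation}
The team \emph{clears $U$ to $W$} if $R_\sigma(G,W,U)=U$ for every $\sigma\in E$. Thus, whichever mode of $E$ the attacker concedes, the working members can steer $U$ into $W$. They use only input directions in $U$, so an interrupted manoeuvre leaves the state in $U$.

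Given $W$ and an unavoidable $E$, let $G_E$ be the largest set such that $(E,G_E)$ is a team, and define
\begin{equation}\label{eq:rec}
U^0=\mathbb R^n,\qquad U^r=\bigcap_{\sigma\in E}R_\sigma(G_E,W,U^{r-1}).
\end{equation}
Start from $W=\mathcal X_-$, and replace $W$ by $U^n$ as long as some unavoidable $E$ gives $U^n\ne W$. After at most $n$ replacements, this stops at a subspace $W^*$.

\begin{lemma}\label{lm:alg}
We have $W^*=\mathbb R^n$ if and only if there are $A$-invariant subspaces
\begin{equation}\label{eq:chain}
\mathcal X_-=W_0\subsetneq W_1\subsetneq\dots\subsetneq W_q=\mathbb R^n,\qquad q\ge0,
\end{equation}
such that each $W_p$, $p\ge1$, is cleared to $W_{p-1}$ by some team $(E_p,G_p)$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\section{Input-to-State Stability under MCDoS and FSDoS}

\subsection{Necessary and sufficient conditions}

For $\pi\in\mathcal P$, let $I(\pi)$ be the set of sensors that work in some mode of $\supp\pi$. Let $\mathcal J^*\coloneqq\{j:\mu(F_j)>0\}$. These are the actuators that cannot be kept under FSDoS for the whole time. Consider three conditions.
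\begin{itemize}
\item[(S)] The pair $(A,C_{I(\pi)})$ is detectable for every $\pi\in\mathcal P$.
\item[(H)] The pair $(A,B_{\mathcal J^*})$ is stabilizable.
\item[(Z)] $W^*=\mathbb R^n$.
\end{itemize}
It is enough to check (S) at the vertices of $\mathcal P$. Also, (H) implies (Z), because for $j\in\mathcal J^*$ the team $(F_j,\{j\})$ clears $W+\langle A\mid\im B_j\rangle$ to $W$.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:plant}, \eqref{eq:act} with any budget and any $\tau_D>0$. In the sense of Definition \ref{def:res}:
\begin{enumerate}[label=(\alph*)]
\item with hold actuators, it is resilient if and only if (S) and (H) hold;
\item with zero actuators, it is resilient if and only if (S) and (Z) hold.
\end{enumerate}
\end{theorem}

In particular, the attack frequency affects the sampling period that is needed, but not resilience itself. Theorem \ref{th:main} follows from the next two results, with $\varepsilon<\lambda$ in the second.

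\begin{theorem}\label{th:suf}
Assume (S). Assume also (H) if $\theta=1$, and (Z) if $\theta=0$. Let $\lambda>0$ be such that all stable eigenvalues of $A$ have real part less than $-\lambda$. For every $\Delta$ outside a countable set with
\[
(n+3)\Delta<\mu\tau_D,
\]
and for all offsets, the controller of Section \ref{sec:logic} achieves \eqref{eq:iss}.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th:nec}
Fix $\Delta,\tau_D,\varepsilon>0$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item (S) or (Z) fails, and $\theta\in\{0,1\}$; or
\item (H) fails, and $\theta=1$.
\end{enumerate}
Let $\alpha$ be the least nonnegative real part of an eigenvalue of $A$. There are offsets such that, for every controller, some initial state and some admissible DoS signal give, with $d=0$,
\[
\limsup_{t\to\infty}\frac1t\ln\bigl(\|x(t)\|+\|u(t)\|\bigr)\ge
\begin{cases}\alpha-\varepsilon&\text{in case (a)},\\-\varepsilon&\text{in case (b)}.\end{cases}
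\]
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

If $A$ has no eigenvalue on the imaginary axis, case (a) gives exponential divergence, so weaker notions of stability fail as well.

\subsection{One budget per channel}

Suppose that each channel has its own duration ratio in $[0,1]$, written $\rho_i$ or $\rho_j$, and that there is no other duration bound. Put $\hat\rho_j=0$ if $j$ is acknowledged. Otherwise, let $\hat\rho_j$ be the least $\rho_i$ among the sensors that see $j$, or $1$ if there is none.

\begin{corollary}\label{co:ch}
Let $I^\circ=\{i:\rho_i<1\}$ and $J^\circ=\{j:\rho_j+\hat\rho_j<1\}$. For either type of actuator, the plant is resilient to this budget if and only if $(A,C_{I^\circ})$ is detectable and $(A,B_{J^\circ})$ is stabilizable. Otherwise, case (a) of Theorem \ref{th:nec} applies.
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
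A sensor that measures only stable dynamics can decide resilience. Take $A=\operatorname{diag}\{1,-1\}$, $B=[1\ \ 1]^\top$, $C_1=[1\ \ 0]$ and $C_2=[0\ \ 1]$, without acknowledgments. Let the ratios be $0.6$ for the actuator, $0.9$ for sensor 1 and $0.3$ for sensor 2. The plant is resilient. If sensor 2 is removed, the attacker can force exponential divergence.
\end{remark}

\subsection{A budget on FSDoS only}

Now take the setting of \cite{basu}, with one unacknowledged actuator. The only duration bound has ratio $1/T$, where $T\ge1$. It applies to the times at which the actuator or all the sensors are jammed.

\begin{corollary}\label{co:fs}
Let $A$ not be Hurwitz. For either type of actuator, the plant is resilient to this budget if and only if $T>1$, the pair $(A,B)$ is stabilizable, and every pair $(A,C_i)$ is detectable. In that case, any $\Delta$ outside a countable set can be used if
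\[
\frac1T+\frac{(n+3)\Delta}{\tau_D}<1 .
\]
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

The matrix inequalities of \cite{basu} imply that every $(A,C_i)$ is detectable. Corollary \ref{co:fs} shows that no design can avoid this requirement, whereas the Lyapunov-dependent restrictions on $T$ and $\tau_D$ can be removed.

\subsection{Joint controllability is not enough}

Let $A=\operatorname{diag}\{1,2,3\}$ and
\[
B_1=[0\ \ 1\ \ 1]^\top,\qquad B_2=[1\ \ 0\ \ 1]^\top,\qquad B_3=[1\ \ 1\ \ 0]^\top .
\]
One sensor measures the whole state and has duration ratio $0$. All actuators are acknowledged. For each pair of actuators, the times at which both are jammed have duration ratio $\rho<1$. Hence at least two actuators work at some time in every long window, and any two make the plant controllable.

\begin{corollary}\label{co:ex}
With zero actuators, this plant is resilient if and only if $\rho<1/3$. With hold actuators, it is not resilient for any $\rho\ge0$.
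\end{corollary}
\begin{proof}See the Appendix.\end{proof}

\section{Resilient control logic}\label{sec:logic}

The controller adds a small signature to its commands and uses the sensors to find out which packets arrived. Assume the hypotheses of Theorem \ref{th:suf}. If $A$ is Hurwitz, it sends only zeros. Otherwise, fix a chain \eqref{eq:chain} and its teams. For $\theta=1$, use only teams of the form $(F_j,\{j\})$, which is possible by (H). Actuators outside $\mathcal G\coloneqq\bigcup_pG_p$ are always sent zero.

\subsection{Sampling period and gains}

We require two properties of $\Delta$.
\begin{itemize}
\item[(G1)] The map $z\mapsto e^{z\Delta}$ is injective on the set formed by $0$ and the eigenvalues of $A$.
\item[(G2)] If $i$ sees $j$, then $\int_{r\Delta}^{r'\Delta}C_ie^{At}B_j\,dt\ne0$ for all integers $0\le r<r'$.
\end{itemize}
Only countably many $\Delta$ are excluded. Indeed, the integral is analytic in $\Delta$, and its Taylor coefficient of order $m+1$ is a nonzero multiple of $C_iA^mB_j$. By (G1), $\Gamma$ is invertible and $A$ is a polynomial in $\Phi$. Hence $A$ and $\Phi$ have the same invariant subspaces, and $\Gamma$ maps each of them onto itself.

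Let $J=\sigma\cap G_p$ with $\sigma\in E_p$. By \eqref{eq:R}, the sampled system on $W_p/W_{p-1}$ is reachable with inputs $u_j$, $j\in J$, that satisfy $B_ju_j\in W_p$. Choose a deadbeat gain for it, lift this gain to $W_p$, and extend it linearly to $\mathbb R^n$. The resulting gain $K_{p,J}$ uses only such inputs, vanishes on $W_{p-1}$, and steers $W_p$ into $W_{p-1}$ in $n$ steps.

\subsection{Control update policy}

Take $N$ from Lemma \ref{lm:run} with $\nu=n+3$. Time is divided into \emph{cycles} of $n_s+1$ \emph{attempts}. An attempt consists of $N$ listening slots, $qN$ acting slots and $N$ flushing slots. A cycle therefore has $L=(n_s+1)(q+2)N$ slots. A parameter $\varepsilon\in(0,1]$ is fixed in the proof of Theorem \ref{th:suf}.

\paragraph{Flushing} All commands are zero. If $\theta=1$, every actuator in $\mathcal G$ receives one of them, by Lemma \ref{lm:run}. So no nonzero input is carried into the next attempt.

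\paragraph{Listening} All commands are zero, and so are the inputs. Let $I$ be the set of sensors that deliver $n$ consecutive samples in this phase. Then $(A,C_I)$ is detectable. Otherwise, (S) would make the set of modes containing a sensor outside $I$ unavoidable, contradicting Lemma \ref{lm:run}.

Let $k_0$ be the first acting slot. By detectability and (G1), $\Pi x_{k_0}$ is a linear function of the received samples when $d=0$. Fix one such function for each pattern of receptions. Its value on the actual samples is the estimate $\hat x$.

\paragraph{Calibration} A sensor $i$ is \emph{calibrated} if it delivered $n$ consecutive samples during an earlier attempt of the current cycle. For such a sensor, the controller considers every possible delivery pattern of the packets sent in this cycle before $k_0$. For each pattern, it subtracts the forced response from those $n$ samples and computes the minimum-norm least-squares estimate of the state at the start of the cycle. It then propagates this estimate to $k_0$ under the same pattern. This gives a list $\mathcal L_i$ of at most $2^{n_aL}$ vectors.

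\paragraph{Reports} Let $a$ be the stacked vector of the commands sent to $\mathcal G$ in the acting phase, and let $\beta$ be a delivery pattern for them. Starting from the state $\chi$ at $k_0$, the predicted sample at slot $k$ has the form
\[
Y_{i,k}(\chi,\beta,a)=C_i\Phi^{k-k_0}\chi+H_{i,k}^\beta a ,
\]
and it involves only packets sent before $k$.

A \emph{report} on $j\in\mathcal G$ at an acting slot $k>k_0$ is a guess of which packets sent to $j$ in slots $k_0,\dots,k-1$ arrived. An acknowledged actuator has an exact report at every such slot. For any other $j$, a report is made whenever a calibrated sensor that sees $j$ delivers a sample. The controller takes the first such sensor $i$ and minimizes $\|y_i(t_k)-Y_{i,k}(\chi,\beta,a)\|$ over $\chi\in\mathcal L_i$ and $\beta$, breaking ties by a fixed rule. It reports the part of $\beta$ that concerns $j$.

The \emph{record} is the pattern formed by the latest report on each actuator, with unreported packets counted as lost.

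\paragraph{Acting} The commands are $a=\bar a+sh$, where $\bar a$ is the nominal part and $sh$ is the signature. Let $\check x_k$ be the undisturbed response from $\hat x$ to the nominal commands under the record. The phase has stages $p=q,\dots,1$, of $N$ slots each. At slot $k$ of stage $p$, suppose that all members of $G_p$ are reported, and let $J$ be the set of members whose packet of slot $k-1$ is reported as delivered. If $J=\sigma\cap G_p$ for some $\sigma\in E_p$, put
\begin{equation}\label{eq:law}
\bar a_k=K_{p,J}\check x_k .
\end{equation}
In all other cases, put $\bar a_k=0$.

There are finitely many possible sequences of reports, right or wrong. Hence $\bar a=M\hat x$, where $M$ belongs to a finite set $\mathcal M$ of matrices that does not depend on $\varepsilon$, $s$ or $h$. At slot $k_0$ the controller selects the least $s$ allowed by the following result.

\begin{proposition}\label{pr:sep}
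There are a unit vector $h$ and a constant $\delta>0$, independent of $\varepsilon$, with the following property. For any $\hat x$ and any lists $\mathcal L_i$, some $s\in[0,\varepsilon\|\hat x\|]$ satisfies
\begin{equation}\label{eq:sep}
\|Y_{i,k}(\chi,\beta,M\hat x+sh)-Y_{i,k}(\chi',\beta',M\hat x+sh)\|\ge\delta\varepsilon\|\hat x\|
\end{equation}
simultaneously for all $M\in\mathcal M$, all calibrated $i$, all acting slots $k$, all $\chi,\chi'\in\mathcal L_i$, and all $\beta,\beta'$ that differ before slot $k$ on an actuator seen by $i$.
\end{proposition}
\begin{proof}
Suppose that $i$ sees $j$, and that the packet $a_{j,m}$, $m<k$, arrives under $\beta$ but not under $\beta'$. The block of $H_{i,k}^{\beta'}$ that multiplies it is zero. The same block of $H_{i,k}^\beta$ is one of the integrals in (G2), for either value of $\theta$. Hence $H_{i,k}^\beta\ne H_{i,k}^{\beta'}$. Choose $h$ outside the kernels of these finitely many differences, and choose $\kappa>0$ with $\|(H_{i,k}^\beta-H_{i,k}^{\beta'})h\|\ge\kappa$ for all of them.

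The number of inequalities \eqref{eq:sep} has an upper bound $Q\ge1$ that is independent of the data and of $\varepsilon$. Put $\delta=\kappa/(4Q)$. Each difference in \eqref{eq:sep} is affine in $s$, with slope of norm at least $\kappa$. So each inequality fails only on an open interval of length at most $\varepsilon\|\hat x\|/(2Q)$. These intervals cannot cover $[0,\varepsilon\|\hat x\|]$.
\end{proof}

\section{Conclusion}

For periodically sampled linear plants with bufferless actuators, this article has characterized the multi-channel DoS budgets that can be tolerated in the sense of Definition \ref{def:res}. On the sensor side, joint detectability is all that is needed. On the actuator side, the answer depends on which channels must work at the same time, and on what an actuator does after a loss.

The controller proves existence and is not meant as a practical design, since it enumerates delivery patterns and its ISS gain can be very large. The bound on the sampling period is not claimed to be optimal. We have not determined whether one controller can always serve all offsets. The necessity results do not cover randomized controllers or sampling periods that shrink as the offsets grow.

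\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lm:run}]
Fix $\mu'$ with $\nu\Delta/\tau_D<\mu'<\mu$. Let $\pi$ give the fractions of time spent in the modes during a window of $N$ slots. By Assumption \ref{as:d}, $\pi$ satisfies the inequalities defining $\mathcal P$ up to $\zeta/(N\Delta)$. By compactness, for large $N$ every such $\pi$ has $\pi(E)\ge\mu'$ for all unavoidable $E$.

The discontinuities cut the window into at most $1+\varkappa+N\Delta/\tau_D$ open intervals of constant mode. One of them has its mode in $E$ and length at least
\[
\frac{\mu'N\Delta}{1+\varkappa+N\Delta/\tau_D}.
\]
For large $N$ this exceeds $\nu\Delta$, so the interval contains $\nu$ consecutive sampling instants.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:alg}]
The subspace \eqref{eq:R} is $A$-invariant, lies between $W$ and $U$, and is monotone in $G$, $W$ and $U$. Hence the sequence \eqref{eq:rec} decreases and $U^{n+1}=U^n$. This says that $(E,G_E)$ clears $U^n$ to $W$. So if $W^*=\mathbb R^n$, the replacements form a chain \eqref{eq:chain}.

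Conversely, let a chain be given, and suppose that $W_{p-1}\subset W^*$. Run \eqref{eq:rec} with $E=E_p$ and $W=W^*$. If $W_p\subset U^{r-1}$, then for every $\sigma\in E_p$,
\[
W_p=R_\sigma(G_p,W_{p-1},W_p)\subset R_\sigma(G_E,W^*,U^{r-1}),
\]
so $W_p\subset U^r$. Hence $W_p\subset U^n=W^*$. Induction on $p$ gives $W^*=\mathbb R^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suf}]
Consider one cycle, and let $D$ be the supremum of $\|d\|$ over it. The letter $c$ denotes constants that may depend on the offsets. They do not depend on $\varepsilon$, the state, the disturbance or the DoS signal. Let $x^-$ and $x^+$ be the states at the start and the end of an attempt.

\emph{Step 1: any attempt.} There are finitely many estimators, so
\begin{equation}\label{eq:est}
\|\hat x-\Pi x_{k_0}\|\le cD,\qquad \|\hat x\|\le c(\|\Pi x^-\|+D).
\end{equation}
Whatever the reports are, $\|a\|\le c\|\hat x\|$. Since $\Pi$ commutes with $A$, throughout the attempt
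\begin{equation}\label{eq:any}
\|\Pi x(t)\|+\|u(t)\|\le c(\|\Pi x^-\|+D).
\end{equation}
In the same way, $\|\Pi x^+\|\le c(\|\hat x\|+D)$.

\emph{Step 2: the reports.} Let $i$ be calibrated, and let $\chi\in\mathcal L_i$ come from the true earlier pattern. When $d=0$, the $n$ consecutive samples determine the state modulo the unobservable subspace of $(A,C_i)$. Hence $x_{k_0}-\chi$ is within $cD$ of that subspace. With the true $\beta$, therefore,
\[
\|y_i(t_k)-Y_{i,k}(\chi,\beta,a)\|\le cD .
\]
The minimizing pair has no larger residual, so the two predictions differ by at most $2cD$. By \eqref{eq:sep}, there is a constant $c_0$, independent of $\varepsilon$, such that all reports in the attempt are correct if
\begin{equation}\label{eq:snr}
\varepsilon\|\hat x\|>c_0D .
\end{equation}

\emph{Step 3: a good attempt.} Call an attempt \emph{good} if every sensor that delivers $n$ consecutive samples in it was already calibrated. Any other attempt calibrates a new sensor. So each cycle contains a good attempt.

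Consider a good attempt in which \eqref{eq:snr} holds. Let $(\bar x,\bar u)$ be the undisturbed response from $\hat x$ to the nominal commands under the \emph{true} delivery pattern. Call actuator $j$ \emph{settled} in either of two situations:
\begin{itemize}
\item all its nominal commands so far are zero;
\item there is a slot $m$, covered by its latest report, such that $\bar u_{j,m}=0$ and all its nominal commands after $m$ are zero.
\end{itemize}
For a settled actuator, the record and the true pattern produce the same nominal input.

We claim that at the end of stage $p$ we have $\bar x\in W_{p-1}$ and all actuators are settled. By induction over the stages, at the start of stage $p$ we have $\bar x\in W_p$ and all actuators are settled. Those outside $G_p$ remain settled during the stage. The law \eqref{eq:law} is used only when all members of $G_p$ have current reports, so $\check x_k=\bar x_k$ whenever it is used. All nominal inputs satisfy $B_j\bar u_j\in W_p$, so $\bar x$ stays in $W_p$.

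By Lemma \ref{lm:run}, the stage contains a run $m,\dots,m+n+2$ with a mode $\sigma\in E_p$. The sensors in $\sigma$ are calibrated, because the attempt is good. Since $(E_p,G_p)$ is a team, all members of $G_p$ are reported at slots $m+1,\dots,m+n+2$, and at these slots $J=\sigma\cap G_p$. The actuators in $J$ receive their commands. Those in $G_p\setminus J$ apply zero if $\theta=0$, and there are none if $\theta=1$. Thus $\bar u_k=K_{p,J}\bar x_k$ at these slots, and
\[
\bar x_{m+n+1}\in W_{p-1},\qquad \bar u_{m+n+1}=0 .
\]
The reports at slot $m+n+2$ cover slot $m+n+1$. All gains of this stage vanish on $W_{p-1}$, so the remaining nominal commands of the stage are zero. This proves the claim.

After stage $1$ we have $\Pi\bar x=0$ and $\bar u=0$, and this persists while flushing. The difference $\Pi(x-\bar x)$ is caused only by the estimation error in \eqref{eq:est}, the signature and $w$. Hence $\|\Pi x^+\|\le c(\varepsilon\|\hat x\|+D)$. If \eqref{eq:snr} fails, Step 1 gives $\|\Pi x^+\|\le cD/\varepsilon$ instead. So every good attempt satisfies
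\begin{equation}\label{eq:good}
\|\Pi x^+\|\le c\varepsilon\|\Pi x^-\|+cD/\varepsilon .
\end{equation}

\emph{Step 4: ISS.} Apply \eqref{eq:good} to one good attempt and \eqref{eq:any} to the other $n_s$ attempts. Then \eqref{eq:good} holds across the whole cycle, with a larger $c$. Choose $\varepsilon$ so that $c\varepsilon\le e^{-\lambda L\Delta}$. Iterating over the cycles and using \eqref{eq:any} within them gives
\[
\|\Pi x(t)\|+\|u(t)\|\le c'\bigl(e^{-\lambda t}\|x(0)\|+\|d_t\|_\infty\bigr)
\]
for some constant $c'$. Here causality allows us to set $d=0$ after time $t$. Finally, $x-\Pi x$ obeys a linear equation on $\mathcal X_-$ that is driven by $u$ and $w$, and whose eigenvalues have real part less than $-\lambda$. Variation of constants gives \eqref{eq:iss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nec}]
Throughout, $d=0$.

\emph{Step 1: two simple cases.} Suppose that (S) fails at $\pi$. Play the modes of $\supp\pi$ periodically, with time fractions $\pi$ and a long period. This signal is admissible for suitable offsets. The unobservable subspace of $(A,C_{I(\pi)})$ contains a vector $z\ne0$ with $\Pi z=z$. The initial states $0$ and $z$ produce the same commands, so their trajectories differ by $e^{At}z$. One of them has growth rate at least $\alpha$.

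Suppose next that $\Gamma$ is singular. Then $A$ has an eigenvalue $z\ne0$ with $e^{z\Delta}=1$, so $\alpha=0$. Its left eigenvector $\psi$ satisfies $\psi\Phi=\psi$ and $\psi\Gamma=0$. Hence $\psi x_k$ is constant, and the conclusion holds without any attack.

From now on, $\Gamma$ is invertible. Since (H) implies (Z), it remains to treat two cases:
\begin{itemize}
\item[(I)] (H) fails and $\theta=1$;
\item[(II)] (Z) fails, and either $\theta=0$ or $\alpha>0$.
\end{itemize}

\emph{Step 2: keeping the attack admissible.} Take an integer $N$ with $N\Delta\ge(2n+1)\tau_D$. An \emph{$E$-round} is a piece of DoS signal that occupies between $N$ and $(n+1)N$ whole slots and takes values in $E$ except at pulses. It has at most $2n+1$ discontinuities, counting its initial instant. We give a rule that names an unavoidable set $E$ before each round, such that any choice of $E$-rounds yields an admissible signal.

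Let $\mathcal V$ be the set of vertices of $\mathcal P$. For $\pi\in\mathcal V$ and $\sigma\in\supp\pi$, keep a clock $m_{\pi,\sigma}$, initially zero. Before a round, choose for each $\pi$ a mode $\sigma_\pi\in\supp\pi$ whose clock is smallest, and name
\[
E=\{\sigma_\pi:\pi\in\mathcal V\}.
\]
This set has positive mass at every vertex, so it is unavoidable. For each $\sigma\in E$, select one $\pi$ with $\sigma_\pi=\sigma$. During the round, run $m_{\pi,\sigma}$ at speed $1/\pi(\sigma)$ while the mode is $\sigma$.

Let $\pi_{\min}$ be the least positive entry of a vertex, and put $\Lambda=(n+1)N\Delta/\pi_{\min}$. In a round, at most one clock of each vertex moves. It starts as a smallest one and advances by at most $\Lambda$. So the clocks of one vertex always differ by at most $\Lambda$. Their minimum $m_\pi(t)$ is nondecreasing. For $f=b_r-\rho_r$ we obtain
\begin{align*}
\int_\tau^tf(\sigma(s))\,ds&=\sum_{\pi,\sigma}\pi(\sigma)f(\sigma)\bigl(m_{\pi,\sigma}(t)-m_{\pi,\sigma}(\tau)\bigr)\\
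&\le\sum_\pi\bigl(m_\pi(t)-m_\pi(\tau)\bigr)\sum_\sigma\pi(\sigma)f(\sigma)+|\mathcal V|\Lambda\max|f| .
\end{align*}
The first term is nonpositive because $\mathcal V\subset\mathcal P$. Hence Assumption \ref{as:d} holds, with $\zeta$ independent of the controller. An interval $[\tau,t)$ meets at most $2+(t-\tau)/(N\Delta)$ rounds, so Assumption \ref{as:f} holds with $\varkappa=4n+2$.

\emph{Step 3: two tools.} Write $X\lesssim Y$ if $X\le P(N)Y$ for a polynomial $P\ge1$ that depends only on the plant, the budget and $\Delta$. Suppose that $\xi_{k+1}=\Psi\xi_k+\sum_jf_{j,k}$, with at most $n_a$ terms in each sum. Suppose also that the eigenvalues of the fixed matrix $\Psi$ have modulus at least $\varrho>0$. Then $\|\Psi^{-m}\|\lesssim\varrho^{-m}$ for $m\le N$. Solving for $\xi_0$ gives
\begin{equation}\label{eq:wait}
\|\xi_0\|\lesssim\max\Bigl\{\varrho^{-N}\|\xi_N\|,\ \max_{j,\;0\le k<N}\varrho^{-k-1}\|f_{j,k}\|\Bigr\}.
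\end{equation}
We use this in quotient spaces. It says that either the state stays large or some single packet is large. The controller is deterministic, so we may examine its response to $N$ slots of a mode $\sigma$ before deciding which signal to play. Slots are numbered from the start of this trial.

The second tool compares delivery with loss. Put
\[
e_{j,k}\coloneqq\Gamma B_j(a_{j,k}-\theta u_{j,k-1}).
\]
For $j\in\sigma$, play $\sigma$ in slots $0,\dots,k$, with or without a pulse on channel $j$ at $t_k$. The commands of slot $k$ are the same in these two branches, so $x_{k+1}$ differs by $e=e_{j,k}$.

A \emph{fork into $\sigma'$} continues both branches with $N$ slots of the mode $\sigma'$. If $\sigma'$ does not reveal $j$, then by induction the two branches give the controller the same information, and all commands coincide. Indeed, only $u_j$ differs, and $C_ie^{At}B_j\equiv0$ for all sensors in $\sigma'$. For $0\le m\le N$, we obtain the following.
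\begin{itemize}
\item[(F1)] Let $\theta=0$ or $j\in\sigma'$. If $\sigma'$ does not reveal $j$, the inputs differ only in slot $k$. So $x_{k+1+m}$ differs by $\Phi^me$.
\item[(F2)] Let $\theta=1$ and $j\notin\sigma'$. Then $\Gamma B_ju_{j,k+m}$ differs by $e$. If moreover $\sigma'$ does not reveal $j$, then $x_{k+1+m}-x_{k+m}$ differs by $\Phi^me$.
\end{itemize}

In each of the cases (I) and (II), we now define $W$, $\varrho$ and $\xi_k$. We show that, after any history and for any unavoidable $E$, there is an $E$-round of some length $\ell$ with
\begin{equation}\label{eq:round}
|\xi_0|_W\lesssim\varrho^{-\ell}|\xi_\ell|_W .
\end{equation}

\emph{Step 4: case (I).} Put $W=\mathcal X_-+\langle A\mid\im B_{\mathcal J^*}\rangle$, which is a proper subspace, and put $\varrho=1$. Let
\[
\xi_k=\bigl(x_k,(\Gamma B_ju_{j,k-1})_{j\in\mathcal J}\bigr),
\]
and let $|\xi_k|_W$ be its norm with each component taken modulo $W$. Without deliveries, $\xi$ evolves by
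\[
\Psi\bigl(x,(g_j)_j\bigr)=\Bigl(\Phi x+\sum_jg_j,\ (g_j)_j\Bigr).
\]
On the quotient, the eigenvalues of $\Psi$ have modulus at least $1$. A delivered packet adds $e_{j,k}$ to both $x$ and $g_j$.

We may assume that $|\xi_0|_W>0$. Try any $\sigma\in E$ and apply \eqref{eq:wait}. If the first term attains the maximum, the trial is the required round. Otherwise, $|\xi_0|_W\lesssim|e|_W$ for some $e=e_{j,k}$ with $j\in\sigma$.

Then $e\notin W$, so $j\notin\mathcal J^*$. Thus $F_j$ is not unavoidable, and there is $\sigma'\in E\setminus F_j$. Fork into $\sigma'$. If $j\notin\sigma'$, the final values of $g_j$ differ by $e$, by (F2). If $j\in\sigma'$, then $\sigma'$ does not reveal $j$, and the final states differ by $\Phi^Ne$, by (F1). Since $|e|_W\lesssim|\Phi^Ne|_W$, in both situations one of the two branches satisfies \eqref{eq:round}.

\emph{Step 5: case (II).} Put $W=W^*$, $\varrho=e^{\alpha\Delta}$ and $\xi_k=x_k-\theta x_{k-1}$. At time zero, use $x_{-1}=\Phi^{-1}x(0)$. By \eqref{eq:act},
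\[
\xi_{k+1}=\Phi\xi_k+\sum_{j\in\sigma(t_k)\cap\mathcal J}e_{j,k}.
\]
Let $U^r$ be given by \eqref{eq:rec}, so that $U^n=W$. We prove the following by induction on $r=0,\dots,n$. After any history, there is an $E$-round of length $\ell\le(r+1)N$, with at most $2r+1$ discontinuities, such that
\begin{equation}\label{eq:ind}
|\xi_0|_{U^r}\lesssim\varrho^{-\ell}|\xi_\ell|_W .
\end{equation}
For $r=n$ this is \eqref{eq:round}. For $r=0$ the left side vanishes, and $N$ slots of any mode in $E$ suffice.

Let $r\ge1$. In finite dimension, a seminorm is bounded by a multiple of any seminorm whose kernel is contained in its own. So by \eqref{eq:rec}, there is $\sigma\in E$ such that
\[
|\xi_0|_{U^r}\lesssim|\xi_0|_R,\qquad R\coloneqq R_\sigma(G_E,W,U^{r-1})\supset W .
\]
Try this mode, and apply \eqref{eq:wait} in $\mathbb R^n/R$. If the first term attains the maximum, the trial satisfies \eqref{eq:ind}. Otherwise,
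\[
|\xi_0|_{U^r}\lesssim\varrho^{-k-1}|e|_R
\]
for some $e=e_{j,k}$ with $j\in\sigma$ and $k<N$. There are two possibilities.

First let $j\in G_E$. If a vector in $\Gamma\im B_j$ lies in $U^{r-1}$, then it lies in $\Gamma(\im B_j\cap U^{r-1})\subset R$. Hence $|e|_R\lesssim|e|_{U^{r-1}}$. Play $\sigma$ up to slot $k$, with or without the pulse. In one of the two branches, $|\xi_{k+1}|_{U^{r-1}}\ge\frac12|e|_{U^{r-1}}$. Continue that branch with the round given by the induction hypothesis. The initial part adds at most $N$ slots and two discontinuities, and \eqref{eq:ind} follows.

Now let $j\notin G_E$. Then some $\sigma'\in E$ does not reveal $j$. Fork into it, so that $\ell=k+1+N$. By (F1) and (F2), the final values of $\xi$ differ by $\Phi^Ne$, unless $\theta=1$ and $j\in\sigma'$. In that exceptional situation they differ by $(I-\Phi^{-1})\Phi^Ne$. But then $\alpha>0$, so $I-\Phi^{-1}$ is invertible on $\mathbb R^n/W$. Since
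\[
|e|_R\le|e|_W\lesssim\varrho^{-N}|\Phi^Ne|_W ,
\]
one of the two branches satisfies \eqref{eq:ind}. It has at most $2N$ slots and three discontinuities. This completes the induction.

\emph{Step 6: the growth rate.} Choose $x(0)\notin W$. In both cases, the initial value of $|\xi|_W$ is positive. Concatenate rounds that satisfy \eqref{eq:round}, with the sets $E$ named in Step 2. The resulting signal is admissible. The $m$th round ends at a slot index $k_m\ge mN$, counted from time zero, and
\[
|\xi_{k_m}|_W\ge\varrho^{k_m}P(N)^{-m}|\xi_0|_W .
\]
The vector $\xi_k$ is a fixed linear function of $x_k$, $x_{k-1}$ and $u_{k-1}$. So the upper limit in the theorem is at least
\[
\frac{\ln\varrho}{\Delta}-\frac{\ln P(N)}{N\Delta}.
\]
The polynomial $P$ does not depend on the controller. Taking $N$ large enough finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ch}]
Every $\pi\in\mathcal P$ satisfies $I(\pi)\supset I^\circ$ and $\pi(F_j)\ge1-\rho_j-\hat\rho_j$. In particular, $J^\circ\subset\mathcal J^*$.

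Let $\omega$ be uniform on $(0,1)$. Let sensor $i$ work when $\omega>\rho_i$, and let actuator $j$ work when $\omega<1-\rho_j$. The distribution $\pi^*$ of this mode belongs to $\mathcal P$, and $I(\pi^*)=I^\circ$. So (S) is equivalent to detectability of $(A,C_{I^\circ})$. Moreover, the mode lies in $F_j$ only if $\hat\rho_j<\omega<1-\rho_j$. Hence $\pi^*(F_j)=0$ for $j\notin J^\circ$, and $\mathcal J^*=J^\circ$.

It remains to show that (Z) implies (H). In a chain, each $E_p$ contains a mode $\sigma\in\supp\pi^*$, and this mode has $\sigma\cap G_p\subset J^\circ$. Thus $W_p\subset W_{p-1}+\langle A\mid\im B_{J^\circ}\rangle$ for all $p$, which gives (H).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:fs}]
The mode consisting of sensor $i$ and the actuator costs nothing, so (S) requires $(A,C_i)$ to be detectable. If $T=1$, the empty mode can be played forever, and (S) fails. Condition (Z) requires $(A,B)$ to be stabilizable.

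Conversely, assume the three properties. Then (S) holds. Every sensor sees the actuator. Otherwise, $\langle A\mid\im B\rangle$ would be unobservable from that sensor and hence contained in $\mathcal X_-$, and stabilizability would make $A$ Hurwitz. So $F_j$ is exactly the set of modes of zero cost. Every unavoidable set contains it, and $\mu=\mu(F_j)=1-1/T>0$. Thus (H) holds, and Theorem \ref{th:suf} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ex}]
Condition (S) holds, and $\mathcal X_-=\{0\}$. Any one actuator can be jammed forever at no cost. So $\mathcal J^*$ is empty and (H) fails.

Let $\rho<1/3$, and let $E$ be the set of modes containing at least two actuators. Then $\mu(E)\ge1-3\rho>0$, and the team $(E,\mathcal J)$ clears $\mathbb R^3$ to $\{0\}$.

Let $\rho\ge1/3$, and consider modes in which the sensor works. Then $\mathcal P$ contains the point mass at each mode with two actuators. It also contains the uniform distribution on the three modes with one actuator. So every unavoidable set contains a mode whose only actuator is some $j$, together with the mode whose actuators are the other two.

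Suppose that a team clears $U\ne\{0\}$ to $\{0\}$. The first of these modes forces $U=\langle A\mid\im B_j\rangle$, which is the plane on which the $j$th coordinate vanishes. This plane contains neither of the other two input directions. The second mode therefore gives $R_\sigma=\{0\}\ne U$, a contradiction. Hence (Z) fails.
\end{proof}

\end{document}
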